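# Linear-Size Sparsification of Minkowski Sums and Optimal Client Panels for Federated SPO+ with Linear Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

In decision-focused federated learning, clients with different costs and feasible sets train one predictor on their pooled SPO+ risk. We ask how many reweighted clients are needed to represent this risk when the clients need not be similar.

We first prove that every Minkowski sum of compact convex sets in $\mathbb R^d$ is approximated within a factor $1+\epsilon$, up to translation, by a weighted sum of $\lceil 64d/\epsilon^2\rceil$ of its summands. No symmetry is required. A lifting argument then removes the translation.

Consider linear predictors with $p$ parameters whose pooled SPO+ risk is at least a fraction $\nu$ of the corresponding objective range. We show that $O(p/(\nu\epsilon^2))$ clients reproduce the risks of all these predictors within relative error $\epsilon$, however heterogeneous the federation is. For small $\epsilon,\nu$ and $p\gtrsim\log(1/(\nu\epsilon))$, this order is optimal, even for strongly convex feasible sets.

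The same theorems give sparsifiers without logarithmic factors for sums of seminorms, hypergraph cuts and balanced directed graphs. These are existence results: we do not give a polynomial-time construction.

## 1 Introduction

Decision-focused learning judges a predicted cost vector by the decision it induces. Its standard convex surrogate is the SPO+ loss (Elmachtoub and Grigas, 2022). Ziliaskopoulos and Vinel (2026) introduced *decision-focused federated learning* (DFFL), where clients with their own cost distributions and feasible sets minimize a pooled SPO+ risk.

Their analysis turns on the uniform discrepancy between one client's risk and the pooled risk. They bound it through distances between costs and a translation-invariant shape distance between feasible sets. Such bounds identify when a single client resembles the federation. When the federation is strongly heterogeneous, no single client need do so.

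We study what replaces the single client in that case. A *panel* is a subset of clients with nonnegative weights. We want its risk to match the pooled risk for all predictors at once, so that one panel can serve for training, regularization and model comparison. We show that the required size depends on neither the number of clients nor the distances between them.

The underlying problem is geometric. SPO+ is a support function, and adding support functions adds the corresponding sets. Choosing a panel therefore means sparsifying a Minkowski sum. The classical theory concerns symmetric summands, whereas simplices, knapsack polytopes and the sets defining SPO+ are generally asymmetric. Our approach is to work first up to translation, as the shape distance suggests, and to recover the origin afterwards.

Our contributions are the following.

- **Sparsification of arbitrary Minkowski sums.** In $\mathbb R^d$, a weighted selection of $\lceil 64d/\epsilon^2\rceil$ summands gives a $(1+\epsilon)$-approximation up to translation (Theorem 1).
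- **Sparsification without translation.** A sum $h$ of nonnegative sublinear functions can be reduced to $O(d/(\nu\epsilon^2))$ terms with error at most $\epsilon(h(u)+\nu h(-u))$ at every $u$ (Theorem 2).
- **Panels for DFFL.** For linear predictors with normalized SPO+ risk at least $\nu$, a panel of $O(p/(\nu\epsilon^2))$ clients achieves relative error $\epsilon$. Covariate distributions, costs and constraints may all differ (Theorem 3).
- **A matching lower bound.** For small $\epsilon,\nu$ and $p\gtrsim\log(1/(\nu\epsilon))$, this many clients can be necessary, even under strong convexity (Theorem 4).

Selecting the panel uses information about every client and requires volumes of high-dimensional convex sets. We make no claim about the running time or privacy of this step. The guarantees mainly concern SPO+. True decision regret is preserved, up to an additive error, for calibrated predictors under a common distribution (Corollary 1), but cannot be preserved for arbitrary predictors (Example 1).

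Section 2 reviews earlier work. Section 3 treats Minkowski sums, Section 4 removes the translation, and Section 5 determines the panel size. Section 6 lists open questions. Proofs are in the Appendix.

## 2 Related Work

**Decision-focused and federated learning.** Generalization and calibration in the predict-then-optimize framework were studied by El Balghiti et al. (2019) and Liu and Grigas (2021). Following Ziliaskopoulos and Vinel (2026), Ziliaskopoulos et al. (2026) obtained heterogeneity bounds for a smoothed surrogate without strong convexity. Client selection methods in federated learning typically approximate the aggregate update at the current model (Balakrishnan et al., 2022; Chen et al., 2022). A panel must approximate the entire objective.

**Symmetric sparsification.** For sums of segments, the problem is the approximation of zonoids by zonotopes (Bourgain et al., 1989). Talagrand (1990) proved that $O(d\epsilon^{-2}\log d)$ segments suffice. For sums of arbitrary norms, Jambulapati et al. (2023) obtained $O(d\epsilon^{-2}\log(d/\epsilon)(\log d)^{2.5})$ terms. Chen et al. (2020) obtained $O(d\epsilon^{-2}\log d)$ hyperedges for cuts of a hypergraph on $d$ vertices. For quadratic forms, the two-barrier method of Batson et al. (2012) gives $O(d/\epsilon^2)$.

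The closest work is that of Reis and Rothvoss (2026), who reached $O(d\epsilon^{-2}\log(1/\epsilon))$ for sums of segments. The idea of tracking volume under Minkowski addition and subtraction comes from their work. Their approach appears to extend to other symmetric summands, so our gain over it in the symmetric case is the factor $\log(1/\epsilon)$.

**Asymmetric sparsification.** Without symmetry, relative approximation requires a balance parameter. Bounds linear in that parameter are known, with additional logarithmic factors, for directed cuts (Cen et al., 2021) and logistic regression (Munteanu and Omlor, 2024). The parameter for logistic regression is due to Munteanu et al. (2018).

**Positioning of our work.** We use two barriers as in Batson et al. (2012), with volume in the role of the determinant. We optimize the barrier positions, as in the regularization view of Allen-Zhu et al. (2015). To our knowledge, the resulting $O(d/\epsilon^2)$ bound for arbitrary convex summands is new, as is the lifting that gives optimal dependence on asymmetry. The lower bound combines a random-matrix argument in the style of Klein and Young (2015) with an encoding by nearly orthogonal vectors, as in Feldman (2016).

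## 3 Representing Heterogeneous Feasible Sets

### 3.1 Notation and background

| Symbol | Meaning |
|---|---|
| $S_j,\ \alpha_j$ | Feasible set and mixture weight of client $j$ |
| $\lambda_j\ge0$ | Panel weights, which need not sum to one |
| $\xi_S(u)$ | Support function $\max_{w\in S}u^\top w$ |
| $\omega_S(u)$ | Objective range $\xi_S(u)+\xi_S(-u)$ |
| $A+B$ | Minkowski sum $\{a+b:a\in A,\ b\in B\}$ |
| $A\ominus B$ | Minkowski difference $\{x:x+B\subseteq A\}$ |

The *size* of a weight vector is its number of nonzero entries. Logarithms are natural, and $\|\cdot\|$ is the Euclidean norm.

**Assumption 1 (Feasible sets).** Every $S_j$ is nonempty, compact and convex, and has a fixed measurable oracle $w^\star_{S_j}(c)\in\arg\min_{w\in S_j}c^\top w$.

The regret of a prediction $\hat c$ is $c^\top(w_S^\star(\hat c)-w_S^\star(c))$. The SPO+ loss bounds it from above and can be written as

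$$
\ell^S(\hat c,c)=\max_{w\in S}\,(c-2\hat c)^\top\bigl(w-w_S^\star(c)\bigr). \tag{1}
$$

In particular, $0\le\ell^S(\hat c,c)\le\omega_S(c-2\hat c)$.

We use the following standard facts (Schneider, 2014).

1. Support functions of nonempty compact convex sets are exactly the finite *sublinear* (convex and positively homogeneous) functions. They turn Minkowski sums into sums and inclusions into inequalities.
2. Mixed volumes $V$ are nonnegative, continuous, translation invariant and Minkowski linear in each argument. They satisfy $\operatorname{vol}(U+B)=\sum_{i=0}^d\binom di V(U[d-i],B[i])$.
3. If $U$ is a full-dimensional polytope with facets $F$ and outer unit normals $n_F$, then $d\,V(U[d-1],B)=\sum_F\operatorname{vol}_{d-1}(F)\,\xi_B(n_F)$.
4. The Brunn–Minkowski inequality states that $\operatorname{vol}(A+B)^{1/d}\ge\operatorname{vol}(A)^{1/d}+\operatorname{vol}(B)^{1/d}$.

**Example 1 (Two obstacles).**

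*Independent sampling.* Divide many clients equally into $d$ groups, and give group $i$ the feasible segment $[0,e_i]$. Their Minkowski sum is a cube, so a panel must meet every group. Independent sampling needs order $d\log d$ draws to do this. A linear bound calls for a rule that responds to the clients already chosen.

*True regret.* Choose distinct unit vectors $q_I\in\mathbb R^2$, one for each $I\subseteq\{1,\dots,m\}$, and let

$$
S_j=\operatorname{conv}\{(q_I,\mathbf 1[j\in I]):I\subseteq\{1,\dots,m\}\}\subset\mathbb R^3 .
$$

For $c=e_3$ and $\hat c=(-q_I,0)$, client $j$ has regret $\mathbf 1[j\in I]$. Let $I$ be the set of clients outside a given panel. The panel then has zero regret, while the average regret is $|I|/m$. Thus no panel size depending only on dimension and accuracy preserves the regret of all predictors.

### 3.2 Sparsifying Minkowski sums in the general case

For a compact convex set $U$ of positive volume, define

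$$
\sigma_U(B)=\frac{d\,V(U[d-1],B)}{\operatorname{vol}(U)} .
$$

This quantity is nonnegative and Minkowski linear in $B$. It controls both addition and subtraction of $B$. The next lemma is classical (see Matheron, 1978, for the second inequality), and we include a proof.

**Lemma 1 (Volume under addition and subtraction).** For every nonempty compact convex $B$,

$$
\operatorname{vol}(U+B)\ge(1+\sigma_U(B))\operatorname{vol}(U),
\qquad
\operatorname{vol}(U\ominus B)\ge(1-\sigma_U(B))\operatorname{vol}(U).
$$

For a continuous positively homogeneous function $f$, write

$$
[f]=\{x:x^\top u\le f(u)\text{ for all }u\}.
$$

This set is compact and convex, and may be empty. Directly from the definition,

$$
[\xi_B]=B,\qquad [f]+[f']\subseteq[f+f'],\qquad [f-\xi_B]=[f]\ominus B. \tag{2}
$$

Suppose for now that $K=\sum_jK_j$ has volume one and that every $K_j$ contains the origin. For a nonnegative combination $A$ of the $K_j$, define

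$$
\begin{aligned}
\Psi^+(A)&=\min_{s\in\mathbb R}\Bigl\{s-\tfrac1d\log\operatorname{vol}\bigl([s\xi_K-\xi_A]\bigr)\Bigr\},\\
\Psi^-(A)&=\max_{s\in\mathbb R}\Bigl\{s+\tfrac1d\log\operatorname{vol}\bigl([\xi_A-s\xi_K]\bigr)\Bigr\},
\end{aligned} \tag{3}
$$

with $\log0=-\infty$. For $s>0$, the first volume measures the translations that place $A$ inside $sK$. The second measures those that place $sK$ inside $A$. The potentials are therefore regularized outer and inner radii of $A$ relative to $K$.

**Lemma 2 (Adding one summand).** The optima in (3) are finite and attained. For every $\tau\in(0,1)$, there are an index $j$ and a weight $t>0$ such that

$$
\Psi^+(A+tK_j)\le\Psi^+(A)-\frac{\log(1-\tau)}d,
\qquad
\Psi^-(A+tK_j)\ge\Psi^-(A)+\frac{\log(1+\tau)}d .
$$

Each step raises the inner potential by at least about $\tau/d$. It widens the gap between the potentials by at most about $\tau^2/d$. After $d/\tau^2$ steps, the inner radius is at least of order $1/\tau$ and the gap is still bounded. This gives the main result of the section, which does not need the normalization above.

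**Theorem 1 (Sparsification up to translation).** Let $K_1,\dots,K_m\subset\mathbb R^d$ be nonempty compact convex sets, let $K=\sum_jK_j$, and let $\epsilon\in(0,1]$. There are weights $\lambda\ge0$ of size at most $\lceil64d/\epsilon^2\rceil$, a vector $v$ and a point $z\in K$ such that

$$
K\ \subseteq\ \sum_j\lambda_jK_j-v\ \subseteq\ K+\epsilon(K-z).
$$

Equivalently, for all $u\in\mathbb R^d$,

$$
0\le\sum_j\lambda_j\xi_{K_j}(u)-\xi_K(u)-v^\top u\le\epsilon\bigl(\xi_K(u)-z^\top u\bigr). \tag{4}
$$

The right side of (4) is at most $\epsilon\,\omega_K(u)$. In particular, the shape distance between the two sums, meaning their least Hausdorff distance over translations, is at most $\epsilon\operatorname{diam}(K)$.

When clients differ only in their constraints, a panel can consequently be chosen before any data or model class is specified.

**Corollary 1 (A data-independent panel).** Let $\bar S=\sum_j\alpha_jS_j\subset\mathbb R^d$, $\bar w(c)=\sum_j\alpha_jw^\star_{S_j}(c)$ and $\epsilon\in(0,1]$. There are weights $\lambda\ge0$ of size at most $\lceil64d/\epsilon^2\rceil$ and a vector $v$, depending only on $\epsilon$ and the pairs $(\alpha_j,S_j)$, with the following properties.

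(i) For all $\hat c$ and $c$, with $u=c-2\hat c$,

$$
0\le\Bigl[\sum_j\lambda_j\xi_{S_j}(u)-u^\top(\bar w(c)+v)\Bigr]-\sum_j\alpha_j\ell^{S_j}(\hat c,c)\le\epsilon\,\omega_{\bar S}(u).
$$

(ii) Suppose all clients share a distribution of $(x,c)$ with $\mathbb E\|c\|<\infty$. Let $g$ be calibrated, meaning $\mathbb E[c\mid g(x)]=g(x)$. Then the clients' expected regrets satisfy

$$
\Bigl|\sum_j(\lambda_j-\alpha_j)R_j^{\rm SPO}(g)\Bigr|\le\epsilon\,\mathbb E\,\omega_{\bar S}(c).
$$

The bracket in (i) is convex in $\hat c$ and bounds the federation's regret from above. Once $\bar w(c)$ has been computed for each training record, evaluating it requires only the panel's optimization oracles. This holds for any predictor, including a neural network.

## 4 Removing the Translation

The correction $v$ in Corollary 1 is not itself part of any client's loss. Moreover, the error is measured against the full objective range, which may be much larger than the loss. The next theorem addresses both points.

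**Theorem 2 (Sparsification of nonnegative sublinear functions).** Let $h_1,\dots,h_m:\mathbb R^d\to[0,\infty)$ be sublinear, let $h=\sum_jh_j$, and let $\epsilon,\nu\in(0,1]$. There are weights $\lambda\ge0$ of size at most $\lceil512d/(\nu\epsilon^2)\rceil$ such that

$$
\Bigl|\sum_j\lambda_jh_j(u)-h(u)\Bigr|\le\epsilon\bigl(h(u)+\nu h(-u)\bigr)\qquad\text{for all }u\in\mathbb R^d.
$$

The proof applies Theorem 1 to the functions $\max_{r\le k}h_j(u_r)$ of $k\approx2/\nu$ vector arguments. Placing $u$ in one argument or in two gives the same maximum, whereas a linear function adds the two contributions. This lets us cancel the translation. The remaining arguments reduce the effect of the unknown center $z$ by a factor of order $k$.

The two theorems also apply outside DFFL.

**Corollary 2 (Norms and cuts).** Let $\epsilon\in(0,1]$.

(i) Every finite sum $N=\sum_jN_j$ of seminorms on $\mathbb R^d$ admits weights $\lambda\ge0$ of size at most $\lceil64d/\epsilon^2\rceil$ with $N\le\sum_j\lambda_jN_j\le(1+\epsilon)N$.

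(ii) Every $d$-dimensional subspace of $\ell_1^m$ embeds linearly in $\ell_1^{\lceil64d/\epsilon^2\rceil}$ with distortion at most $1+\epsilon$.

(iii) Every nonnegatively weighted hypergraph on $d$ vertices has a reweighted subhypergraph with at most $\lceil64d/\epsilon^2\rceil$ hyperedges that preserves all cuts within a factor $1+\epsilon$.

(iv) Let $\beta\ge1$. Suppose that in a nonnegatively weighted directed graph on $d$ vertices, the weight entering each vertex set is at most $\beta$ times the weight leaving it. Then $O(\beta d/\epsilon^2)$ reweighted edges preserve all directed cuts within relative error $\epsilon$.

## 5 Panel Size Bounds

### 5.1 The upper bound

Now let each client have its own distribution $P_j$ of $(x,c)$. It may be a population distribution or an empirical one.

**Assumption 2 (Linear predictors).** Predictors have the form $g_\theta(x)=\Phi(x)\theta$, where $\theta\in\mathbb R^p$ and $\Phi$ is a fixed matrix-valued feature map. Under every $P_j$, both $c$ and $\Phi(x)$ are integrable.

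Write $R_j(\theta)=\mathbb E_{P_j}\ell^{S_j}(g_\theta(x),c)$. The pooled risk, the panel risk and the pooled objective range are

$$
R_{\rm mix}=\sum_j\alpha_jR_j,\qquad
R_\lambda=\sum_j\lambda_jR_j,\qquad
\Omega(\theta)=\sum_j\alpha_j\,\mathbb E_{P_j}\,\omega_{S_j}\bigl(c-2g_\theta(x)\bigr).
$$

By (1), $0\le R_{\rm mix}\le\Omega$. We call $R_{\rm mix}/\Omega$ the *normalized risk*.

**Theorem 3 (Panels under objective and feasible-set heterogeneity).** Under Assumptions 1 and 2, for all $\epsilon,\nu\in(0,1]$ there is a panel of size at most $\lceil512(p+1)/(\nu\epsilon^2)\rceil$ such that

$$
|R_\lambda(\theta)-R_{\rm mix}(\theta)|\le\epsilon\bigl(R_{\rm mix}(\theta)+\nu\,\Omega(\theta)\bigr)\qquad\text{for all }\theta\in\mathbb R^p .
$$

In particular, the relative error is at most $2\epsilon$ wherever $R_{\rm mix}\ge\nu\Omega$.

**Remark 1 (Training on the panel).** Suppose $\epsilon<1/2$ and $R_{\rm mix}\ge\nu\Omega$ on a set $\Theta$. Minimize the panel risk plus any nonnegative regularizer over any subset of $\Theta$. The result is optimal for the corresponding pooled problem within a factor $(1+2\epsilon)/(1-2\epsilon)$. The subset and the regularizer may be chosen after the panel. Treating each record as a client gives a weighted subset of records with the same guarantee.

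### 5.2 A matching lower bound

A set is *strongly convex with radius $\rho$* if it is an intersection of closed balls of radius $\rho$. This property improves the pairwise bounds of Ziliaskopoulos and Vinel (2026). It does not improve the order of the worst-case panel size.

**Theorem 4 (Optimality).** There are universal constants $c_0,C_0>0$ with the following property. Let $0<\epsilon\le1/48$, $0<\nu\le1/8$ and $p\ge C_0\log(1/(\nu\epsilon))$. Then there is a federation with predictors $g_\theta\equiv\theta\in\mathbb R^p$ such that:

(i) all feasible sets have diameter at most $2$ and are strongly convex with radius $5$;

(ii) $R_{\rm mix}\ge\nu\Omega$ on $\mathbb R^p$;

(iii) every panel with $|R_\lambda-R_{\rm mix}|\le\epsilon R_{\rm mix}$ on $\mathbb R^p$ has size at least $c_0\,p/(\nu\epsilon^2)$.

In this parameter range, the worst-case panel size is therefore $\Theta(p/(\nu\epsilon^2))$.

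**Remark 2 (Optimality of Theorem 1).** For $\nu=1/8$, the proofs of Theorems 2 and 3 convert an $\epsilon$-approximation of a Minkowski sum in dimension $16(p+1)$ into a panel of the same size with relative error $4\epsilon$. Hence the order $d/\epsilon^2$ in Theorem 1 is also optimal for small $\epsilon$ and $d\gtrsim\log(1/\epsilon)$.

## 6 Conclusions and Future Work

A heterogeneous federation may contain no representative client, but with linear predictors it always contains a representative panel in the sense of Theorem 3. The panel's size is governed by the number of parameters, the accuracy and the normalized risk. The reason is that arbitrary Minkowski sums admit sparsifiers of the same order as sums of quadratic forms.

The main open question is computational: can panels of this size be found in polynomial time from the clients' optimization oracles? It would also be useful to maintain a panel as clients join and leave, and to extend Theorem 3 to nonlinear predictors.

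## Appendix: Proofs

### Proof of Lemma 1

For the first inequality, keep the terms $i=0,1$ in the mixed-volume expansion of $\operatorname{vol}(U+B)$.

For the second, translate $B$ so that $0\in B$. This changes neither side and ensures $U\ominus B\subseteq U$.

Suppose first that $U$ is a polytope. For each facet $F$, fix $b_F\in B$ with $n_F^\top b_F=\xi_B(n_F)$. Let $x\in U\setminus(U\ominus B)$, and let $s\in[0,1)$ be maximal with $x+sB\subseteq U$. By maximality, some facet satisfies

$$
n_F^\top x+s\,\xi_B(n_F)=\xi_U(n_F).
$$

Thus $x+sb_F\in F$, and $x$ lies in the prism $F+[0,-b_F]$. This prism has volume $\operatorname{vol}_{d-1}(F)\,\xi_B(n_F)$. Summing over the facets gives

$$
\operatorname{vol}(U)-\operatorname{vol}(U\ominus B)\le d\,V(U[d-1],B).
$$

For general $U$, take polytopes $U_n\subseteq U$ converging to $U$. Then $U_n\ominus B\subseteq U\ominus B$, and the claim follows from continuity of mixed volumes. ∎

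### Proof of Lemma 2

Write $U(s)=[s\xi_K-\xi_A]$ and $L(s)=[\xi_A-s\xi_K]$.

**Step 1 (Attainment).** Since every $K_j$ contains $0$, we have $0\le\xi_A\le M\xi_K$ for some $M$.

The sets $U(s)$ increase with $s$, and $U(s)=\bigcap_{s'>s}U(s')$. Their volume is therefore upper semicontinuous in $s$. It vanishes for $s\le0$, is at most $s^d$ for $s>0$, and is positive for $s>M$. The first objective in (3) is thus lower semicontinuous, finite somewhere, infinite for $s\le0$, and at least $s-\log s$ for $s>0$. It attains a finite minimum at some $s^+$.

Likewise, $\operatorname{vol}(L(s))$ is upper semicontinuous. It vanishes for $s\ge M$, is at most $(M-s)^d$ for $s<M$, and is positive for $s<0$. The second objective attains a finite maximum at some $s^-$.

Put $U=U(s^+)$ and $L=L(s^-)$. Both have positive volume.

**Step 2 (Optimality conditions).** For small $\delta>0$, (2) gives

$$
U(s^++\delta)\supseteq U+\delta K,\qquad L(s^-+\delta)=L\ominus\delta K .
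$$

Lemma 1 and the optimality of $s^\pm$ imply

$$
\delta-\tfrac1d\log\bigl(1+\delta\sigma_U(K)\bigr)\ge0,
\qquad
\delta+\tfrac1d\log\bigl(1-\delta\sigma_L(K)\bigr)\le0 .
$$

Divide by $\delta$ and let $\delta\downarrow0$. By Minkowski linearity,

$$
\sum_j\sigma_U(K_j)=\sigma_U(K)\le d\le\sigma_L(K)=\sum_j\sigma_L(K_j).
$$

**Step 3 (Choice of summand).** All these terms are nonnegative. Hence some $j$ has $\sigma_L(K_j)>0$ and $\sigma_U(K_j)\le\sigma_L(K_j)$. Set $t=\tau/\sigma_L(K_j)$ and $A'=A+tK_j$. By (2),

$$
[s^+\xi_K-\xi_{A'}]=U\ominus tK_j,
\qquad
[\xi_{A'}-s^-\xi_K]\supseteq L+tK_j .
$$

By Lemma 1, these sets have volumes at least $(1-\tau)\operatorname{vol}(U)$ and $(1+\tau)\operatorname{vol}(L)$, respectively. Evaluating the objectives for $A'$ at $s^+$ and $s^-$ proves both inequalities. ∎

### Proof of Theorem 1

**Step 1 (Normalization).** The statement is invariant under translating the summands, so assume $0\in K_j$ for all $j$. The case $K=\{0\}$ is trivial. Otherwise, work in the span of $K$. It contains every $K_j$, and passing to it can only decrease $d$. After a common rescaling, $\operatorname{vol}(K)=1$.

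**Step 2 (Iteration).** Let $n=\lceil64d/\epsilon^2\rceil$ and $\tau=\sqrt{d/n}\le\epsilon/8$. Initially,

$$
\Psi^+(\{0\})=\min_{s>0}(s-\log s)=1,\qquad
\Psi^-(\{0\})=\max_{s<0}(s+\log(-s))=-1.
$$

Apply Lemma 2 a total of $n$ times. This produces a combination $A$ of at most $n$ summands. Define $s^\pm,U,L$ for this $A$ as in the preceding proof, and put $r_U=\operatorname{vol}(U)^{1/d}$ and $r_L=\operatorname{vol}(L)^{1/d}$. Since $n/d=\tau^{-2}$,

$$
s^+-\log r_U\le1-\frac{\log(1-\tau)}{\tau^2},
\qquad
s^-+\log r_L\ge-1+\frac{\log(1+\tau)}{\tau^2}. \tag{5}
$$

**Step 3 (The gap is bounded).** Let $\gamma=s^+-s^-$. By (2), $U+L\subseteq[\gamma\xi_K]$. The left side has positive volume, so $\gamma>0$ and $U+L\subseteq\gamma K$. Brunn–Minkowski gives $r_U+r_L\le\gamma$, and hence $r_Ur_L\le(\gamma/2)^2$.

Subtracting the inequalities in (5),

$$
\gamma-2\log(\gamma/2)\le2-\frac{\log(1-\tau^2)}{\tau^2}\le2+\frac1{1-\tau^2}<3.02 .
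$$

The left side increases on $[2,\infty)$ and exceeds $3.04$ at $\gamma=4.8$. Thus $\gamma\le4.8$.

**Step 4 (The inner radius is large).** Using (5), $r_L\le4.8$ and $\log(1+\tau)\ge\tau-\tau^2/2$, we get

$$
s^-\ge\frac1\tau-\frac32-\log4.8\ge\frac8\epsilon-3.1\ge\frac{4.8}\epsilon .
$$

Therefore $s^+/s^-\le1+\epsilon$. Set $\tilde K=A/s^-$, and choose $v\in L/s^-$ and $y\in U/s^-$. Since $\xi_K\ge0$, the definitions of $L$ and $U$ give

$$
\xi_K(u)+v^\top u\le\xi_{\tilde K}(u)\le(1+\epsilon)\xi_K(u)-y^\top u .
$$

This is (4) with $z=(v+y)/\epsilon$. The right side of (4) is then nonnegative for every $u$, so $z\in K$. ∎

### Proof of Corollary 1

Apply Theorem 1 to the sets $\alpha_jS_j$ and absorb $\alpha_j$ into the weights. The function

$$
E(u)=\sum_j\lambda_j\xi_{S_j}(u)-\xi_{\bar S}(u)-v^\top u
$$

satisfies $0\le E\le\epsilon\,\omega_{\bar S}$. By (1), the difference in (i) is exactly $E(u)$.

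For (ii), condition on $g(x)$. Calibration gives $\mathbb E\,c^\top w^\star_{S_j}(g(x))=-\mathbb E\,\xi_{S_j}(-g(x))$, so

$$
R_j^{\rm SPO}(g)=\mathbb E\,\xi_{S_j}(-c)-\mathbb E\,\xi_{S_j}(-g(x)).
$$

Because $\mathbb Eg(x)=\mathbb Ec$, the difference in (ii) equals $\mathbb E[E(-c)]-\mathbb E[E(-g(x))]$. Both terms lie in $[0,\epsilon\,\mathbb E\,\omega_{\bar S}(c)]$. For the second term, this uses Jensen's inequality for the even convex function $\omega_{\bar S}$. ∎

### Proof of Theorem 2

**Step 1 (Lifting).** Let $k=\lfloor2/\nu\rfloor$, so that $k\ge\max\{2,1/\nu\}$. On $(\mathbb R^d)^k$, define the sublinear functions

$$
H_j(u_1,\dots,u_k)=\max_{r\le k}h_j(u_r),\qquad H=\sum_jH_j .
$$

Apply Theorem 1 with accuracy $\epsilon/2$. We obtain weights of size at most $\lceil256kd/\epsilon^2\rceil\le\lceil512d/(\nu\epsilon^2)\rceil$, and vectors $v$ and $z=(z_1,\dots,z_k)$. For every $\mathbf u\in(\mathbb R^d)^k$, they satisfy $z^\top\mathbf u\le H(\mathbf u)$ and

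$$
0\le E(\mathbf u):=\sum_j\lambda_jH_j(\mathbf u)-H(\mathbf u)-v^\top\mathbf u\le\tfrac\epsilon2\bigl(H(\mathbf u)-z^\top\mathbf u\bigr). \tag{6}
$$

**Step 2 (Cancelling the translation).** Fix $u\in\mathbb R^d$. For nonempty $I\subseteq\{1,\dots,k\}$, let $u^I$ have $u$ in the positions in $I$ and zero elsewhere. Since $h_j\ge0$, we have $H_j(u^I)=h_j(u)$. For $r\ne s$, we also have $u^{\{r,s\}}=u^{\{r\}}+u^{\{s\}}$. Consequently,

$$
\sum_j\lambda_jh_j(u)-h(u)=E(u^{\{r\}})+E(u^{\{s\}})-E(u^{\{r,s\}}). \tag{7}
$$

**Step 3 (Choosing two positions).** Let $b_r=-z_r^\top u$. Then

$$
\sum_rb_r=z^\top(-u,\dots,-u)\le H(-u,\dots,-u)=h(-u).
$$

Choose $r\ne s$ indexing the two smallest of these numbers, so that $b_r+b_s\le2h(-u)/k\le2\nu h(-u)$. By (6), the quantity in (7) lies between

$$
-\tfrac\epsilon2\bigl(h(u)+b_r+b_s\bigr)
\quad\text{and}\quad
\tfrac\epsilon2\bigl(2h(u)+b_r+b_s\bigr).
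$$

Its absolute value is therefore at most $\epsilon(h(u)+\nu h(-u))$. ∎

### Proof of Corollary 2

For (i), write $N_j=\xi_{K_j}$ and average (4) at $u$ and $-u$.

For (ii), apply (i) to the absolute values of the coordinates, restricted to the subspace.

For (iii), assign a hyperedge $e$ of weight $w_e$ the seminorm $w_e\max_{a,b\in e}|u_a-u_b|$, and evaluate at indicator vectors.

For (iv), assign an edge $(a,b)$ of weight $w_{ab}$ the function $w_{ab}\max\{u_a-u_b,0\}$. Then $h(\mathbf 1_X)$ is the weight leaving $X$, and $h(-\mathbf 1_X)$ is the weight entering it. Apply Theorem 2 with $\nu=1/\beta$ and accuracy $\epsilon/2$. ∎

### Proof of Theorem 3

For $(\theta,t)\in\mathbb R^{p+1}$, define

$$
h_j(\theta,t)=\alpha_j\,\mathbb E_{P_j}\max_{w\in S_j}\bigl(tc-2\Phi(x)\theta\bigr)^\top\bigl(w-w^\star_{S_j}(c)\bigr).
$$

This function is finite by Assumptions 1 and 2. It is sublinear because it is an average of maxima of linear functions. It is nonnegative because $w=w^\star_{S_j}(c)$ is feasible.

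By (1), $h_j(\theta,1)=\alpha_jR_j(\theta)$. The sum $h=\sum_jh_j$ also satisfies $h(\theta,1)+h(-\theta,-1)=\Omega(\theta)$, so $h(-\theta,-1)\le\Omega(\theta)$. Apply Theorem 2, evaluate at $(\theta,1)$, and absorb $\alpha_j$ into the weights. ∎

### Proof of Theorem 4

Set $q=4\nu\le1/2$ and $\eta=12\epsilon\le1/4$, and let

$$
N=\lfloor e^{(p-1)/64}\rfloor,\qquad
n=\Bigl\lfloor\frac{\log N}{64\eta^2q}\Bigr\rfloor,\qquad
m=\Bigl\lceil\frac{3\log(8N)}{\epsilon^2q}\Bigr\rceil .
$$

For large $C_0$, we have $n\ge1$.

**Step 1 (A matrix with no sparse approximation).** We claim that some $X\in\{0,1\}^{N\times m}$ has the following two properties.

(a) Every row mean $\bar X_a$ satisfies $|\bar X_a-q|\le\epsilon q$.

(b) No $y\ge0$ of size at most $n$ satisfies $|(Xy)_a-q|\le11\epsilon q$ for all $a$.

Draw independent Bernoulli$(q)$ entries. By Chernoff's bound, (a) fails with probability at most $2Ne^{-\epsilon^2qm/3}\le1/4$.

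Fix $y\ge0$ of size at most $n$. Let $P$ be the law of one row on the support of $y$, let $Y$ be its inner product with $y$, and let $\mathcal E=\{|Y-q|>\eta q\}$. We show that

$$
P(\mathcal E)\ge\eta^2N^{-1/2}. \tag{8}
$$

We may assume $P(\mathcal E)\le1/2$. Independently replace each entry of the row by zero with probability $4\eta$. Call the resulting law $Q$ and the resulting inner product $Y'$. Conditionally on any original row outside $\mathcal E$, Markov's inequality gives

$$
\Pr\bigl(Y'\ge(1-\eta)q\bigr)\le\frac{(1-4\eta)(1+\eta)}{1-\eta}\le1-2\eta .
$$

Hence $Q(\mathcal E)\ge\eta$. Since $Q$ is a product of at most $n$ Bernoulli$((1-4\eta)q)$ laws,

$$
\mathbb E_P\Bigl(\frac{dQ}{dP}\Bigr)^2\le\Bigl(1+\frac{16\eta^2q}{1-q}\Bigr)^n\le e^{32\eta^2qn}\le\sqrt N .
$$

Cauchy–Schwarz gives $\eta^2\le P(\mathcal E)\sqrt N$, which is (8). Thus the probability that all $N$ rows avoid $\mathcal E$ is at most $\exp(-\eta^2\sqrt N)$.

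Suppose some $y$ violates (b). Set its coordinates on zero columns of $X$ to zero. All remaining coordinates are at most $(1+11\epsilon)q\le1$. Round them down to multiples of $\epsilon q/n$. The rounded vector $y'$ satisfies $|(Xy')_a-q|\le\eta q$ for all $a$.

There are at most $[m(1+n/(\epsilon q))]^n$ possible rounded vectors. The logarithm of this number is bounded by a fixed polynomial in $p/(\nu\epsilon)$, whereas $\eta^2\sqrt N\ge\epsilon^2e^{(p-1)/128}$. If $p\ge C_0\log(1/(\nu\epsilon))$ with $C_0$ large enough, a union bound shows that (b) fails with probability at most $1/4$. This proves the claim.

**Step 2 (Feasible sets).** Choose unit vectors $v_1,\dots,v_N\in\mathbb R^{p-1}$ with $v_a^\top v_b\le1/4$ for $a\ne b$. Normalized random sign vectors work with positive probability, since each pair fails with probability at most $e^{-(p-1)/32}$.

Let $S_j$ be the intersection of all closed balls of radius $5$ that contain

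$$
V_j=\{0\}\cup\{(v_a,1):X_{aj}=1\}.
$$

The unit ball centered at $e_p$ contains $V_j$ and is itself an intersection of balls of radius $5$. It therefore contains $S_j$. Thus $S_j$ has diameter at most $2$, and $w^\star_{S_j}(e_p)=0$.

Put $u_a=(2v_a,-1)$. We claim that

$$
\xi_{S_j}(u_a)=X_{aj}. \tag{9}
$$

Let $w_0=(v_a,1)$ if $X_{aj}=1$, and let $w_0=0$ otherwise. In both cases $w_0\in V_j$ and $u_a^\top w_0=X_{aj}$. The ball of radius $5$ with boundary point $w_0$ and outer normal $u_a/\sqrt5$ there is

$$
\bigl\{w:\|w-w_0\|^2\le2\sqrt5\,u_a^\top(w_0-w)\bigr\}.
$$

Consider $w\in V_j\setminus\{w_0\}$. If $w_0=0$, the left side of this inequality is $2$ and the right side is at least $\sqrt5$. Otherwise, the left side is at most $4$ and the right side is at least $2\sqrt5$. So this ball contains $V_j$, and hence $S_j$. This proves (9).

**Step 3 (The federation).** Client $j\in\{1,\dots,m\}$ has weight $1/(2m)$, feasible set $S_j$ and deterministic cost $e_p$. An additional client $0$ has weight $1/2$, the ball of radius $q$ centered at the origin, and cost $\pm e_p$ with equal probabilities. Property (i) holds.

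Write $u=e_p-2\theta$, which ranges over $\mathbb R^p$. By (1),

$$
R_j=\xi_{S_j}(u)\quad(j\ge1),
\qquad
R_0=q\Bigl(1+\frac{\|u\|+\|u-2e_p\|}2\Bigr)\ge q\|u\| .
$$

The expected objective range of client $0$ is at most $2R_0$. For every other client, it is at most $2\|u\|$. Hence

$$
\Omega\le R_0+\|u\|\le\frac{2R_0}q\le\frac{4R_{\rm mix}}q=\frac{R_{\rm mix}}\nu,
$$

which is (ii).

**Step 4 (Every accurate panel is large).** Let $\lambda$ have relative error at most $\epsilon$, and set $y=2\lambda$. At $u=0$, only client $0$ has positive risk, so $|y_0-1|\le\epsilon$.

At $u=u_a$, we have $R_0=q(1+(\sqrt5+\sqrt{13})/2)\le4q$. By (9) and (a),

$$
\Bigl|\sum_{j\ge1}y_jX_{aj}-q\Bigr|
\le|\bar X_a-q|+\epsilon(\bar X_a+R_0)+|y_0-1|R_0
\le11\epsilon q .
$$

This holds for every $a$, so (b) forces the panel to have at least $n+1$ clients. Finally,

$$
n+1\ge\frac{\log N}{64\eta^2q}\ge\frac{c_0\,p}{\nu\epsilon^2}
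$$

for a universal $c_0>0$, which proves (iii). ∎
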